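# On capacity-subset constraints for line planning with non-nested halting patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-type line planning model of Goossens, van Hoesel and Kroon, passenger flows along prescribed routes can be replaced by polynomially separable capacity constraints with 0/1 coefficients, provided that the halting patterns are nested. We determine how far this theorem extends. Describe each station by the set of train types that halt there. Fix the sets that may occur, and those that may occur at junctions, with the set of all types allowed everywhere. Constraints with 0/1 coefficients then suffice for all instances if and only if the sets form a cross-free family and any two incomparable sets are contained in every junction set. In that case integer capacities that admit a routing admit an integer one, and separation is polynomial. Otherwise, unbounded coefficients are needed. The positive case includes arbitrary halting patterns of three types on a corridor. For every choice of sets, we also show that testing given capacities for an integer routing is either polynomial or NP-complete, and we give the criterion. The main tool is a multiflow theorem for acyclic digraphs with one source, one sink and no $K_4$ minor.

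*Keywords:* Integer programming; Multi-commodity flows; Railway transportation

## 1. Introduction

A line plan fixes the routes, frequencies and stops of the trains in a railway network, and it must offer enough seats for all passengers (see [15] for a survey). With a single train type and prescribed passenger routes, this takes one constraint per track. With several types, passengers can choose between trains and change at common stops, so the requirement becomes a multi-commodity flow problem.

Goossens, van Hoesel and Kroon [6] showed that the flow can be eliminated when the halting patterns are nested, i.e., when each type halts at all stops of the next faster type. Their flow model is then equivalent to a compact model, and to a system of *capacity-subset* constraints that can be separated in polynomial time [6, Theorems 4.16, 4.21 and 4.25]. Nestedness excludes, for example, two skip-stop services that serve alternate stations alongside a local train.

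For general networks, fractional feasibility is characterised by the length inequalities of Iri [8] and Onaga and Kakusho [14], whose coefficients are unrestricted. Integer feasibility is NP-complete even in planar acyclic digraphs [12,17] and at bounded pathwidth [1]. Nagamochi and Ibaraki proved that sufficiency of the directed cut condition implies integrality [10], and treated classes of planar acyclic networks under balance assumptions on the capacities [11].

The results closest to ours are recent. Majthoub Almoghrabi, Skutella and Warode [9] proved integrality for series-parallel digraphs. They also showed that it suffices there to compare the capacity of each cut with the demand that it blocks. Debgupta, Skutella and Warode [3] studied the length inequalities with 0/1 lengths, which they call (C4). They proved that sufficiency of (C4) implies integrality, and that both checking (C4) and recognising its sufficiency are coNP-complete in general. Their sufficient families include cacti and digraphs with series-parallel blocks.

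In this paper we characterise the halting schemes for which the theorem of [6] holds (Theorems 4.9 and 5.5). A scheme specifies which sets of types may halt at a station and which may halt at a junction. The good schemes include all schemes with three types in which every type halts at the junctions. They also include non-nested schemes with any number of types. Along the way we show that (C4) is sufficient in every acyclic digraph with one source, one sink and no undirected $K_4$ minor (Theorem 4.5). This class properly contains the series-parallel digraphs, and the blocking conditions of [9] are not sufficient on it. Finally, we settle the complexity of integer feasibility for every scheme (Theorem 5.8).

Section 2 describes the model, and Section 3 introduces the constraints. Section 4 proves that they suffice for the good schemes. Section 5 treats all other schemes.

## 2. Modelling

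We first state the edge capacity problem of [6] without the nestedness assumption, and then introduce halting schemes.

### 2.1. The edge capacity problem

Let $G=(V,E)$ be the track graph, with parallel tracks allowed and no isolated stations. If $G$ is a path, we call it a *corridor*. Let $T$ be a finite set of train types. The *class* of a station $v$ is the non-empty set $\tau(v)\subseteq T$ of types that halt there. A station of class $T$ is a *hub*.

Each commodity $k$ has an integer demand $H^k\ge0$ and a prescribed simple path $P_k$ in $G$, its *route*. As in [6] after Theorem 4.6, we identify the two directions of travel.

A *leg* (a type edge in [6]) consists of a type and a non-trivial subpath of some route, such that the type halts at both ends of the subpath and nowhere in between. Let $L$ be the set of legs, and put $n=|L|+|T||E|$. An *itinerary* of $k$ is a set of legs whose paths partition the edges of $P_k$. We assume that every commodity has an itinerary.

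A *routing* distributes each demand $H^k$ over the itineraries of $k$. A capacity vector $x\in\mathbb R_+^L$ is *routable* if some routing puts a load of at most $x(e)$ on every leg $e$. It is *integrally routable* if this is possible with an integer amount on each itinerary. A leg that is not offered has capacity zero.

The flow formulation MCF minimises a cost function over the admissible integer vectors $x$ that are integrally routable. The line planning problem is obtained by substituting for $x(e)$ the number of seats that the selected lines provide on $e$ [6, Section 3]. A description of the integrally routable vectors therefore gives a formulation of both problems.

### 2.2. Definitions and notation

Two sets $A,B\subseteq T$ are *incomparable* if neither contains the other. They *overlap* if they are incomparable and intersect. They *cross* if they overlap and $A\cup B\ne T$. Crossing is unaffected by complementing either set. A family is a *chain*, *laminar* or *cross-free* if it has no incomparable, overlapping or crossing pair, respectively.

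The *junctions* of $G$ are its stations of degree at least three. If a component of $G$ is a cycle, one of its stations is also designated a junction. Thus every cycle contains a junction.

A *halting scheme* is a pair $(\mathcal S,\mathcal J)$ of families of non-empty subsets of $T$ with $T\in\mathcal J\subseteq\mathcal S$. Its instances are those in which all classes belong to $\mathcal S$ and all classes of junctions belong to $\mathcal J$. We consider three conditions.

- **(H1)** Any two incomparable members of $\mathcal S$ are contained in every member of $\mathcal J$.
- **(H2)** $\mathcal S$ is cross-free.
- **(H3)** If $A,B\in\mathcal S$ overlap, then no member of $\mathcal S$ overlaps $A\cup B$.

Note that (H2) implies (H3).

**Example 2.1.** In [6], $\mathcal S=\mathcal J$ is the chain $\{1\}\subset\{1,2\}\subset\dots\subset T$, so all three conditions hold.

If $\mathcal J=\{T\}$, then (H1) always holds. Condition (H2) holds whenever $|T|\le3$. It also holds, for any number of types, if each station is skipped by at most one type.

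For $T=\{0,1,2,3\}$, the family $\{\{0,1\},\{0,2\},T\}$ satisfies (H3) but not (H2). Adding $\{0,3\}$ destroys (H3) as well.

## 3. Formulating the capacity-subset constraints

For $S\subseteq L$, write $x(S)=\sum_{e\in S}x(e)$, and let $d_k(S)$ be the least number of legs of $S$ in an itinerary of $k$. Every routable vector satisfies the *generalised capacity-subset* (GCS) constraints

$$x(S)\ \ge\ \sum_k H^k d_k(S)\qquad\forall S\subseteq L. \tag{1}$$

These are the inequalities (C4) of [3], adapted to prescribed routes. For nested patterns they include the capacity-subset constraints of [6].

Call a finite system of inequalities of the form $x(S)\ge\beta$ *exact* if its non-negative solutions are precisely the routable vectors, and its non-negative integer solutions are integrally routable.

**Lemma 3.1.** *If an exact system exists, then (1) is exact. A vector that violates a member $x(S)\ge\beta$ of an exact system violates (1) for the same set $S$.*

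**Proof.** Send each commodity along an itinerary that attains $d_k(S)$. The load vector is routable, so $\beta\le\sum_kH^kd_k(S)$. Hence the valid system (1) implies the exact system, inequality by inequality. □

## 4. Formulations for the edge capacity problem

We construct exact systems first for a class of digraphs, then for corridors, and finally for track graphs with junctions.

### 4.1. Networks without a $K_4$ minor

A *network* is an acyclic digraph with exactly one source $s$ and exactly one sink $t\ne s$. Every vertex thus lies on a directed $s$–$t$ path. Vertices other than $s$ and $t$ are *inner*. A commodity with integer demand may be placed between any two vertices that are joined by a directed path. The terminology of Sections 2 and 3 applies, with arcs as legs and directed paths as itineraries. Minors and connectivity refer to the underlying undirected graph.

A network is *series-parallel* if it is built from single arcs by series and parallel compositions. We use three standard facts (see [4, Section 7.3] and [2]).

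- **(F1)** A series-parallel network has no $K_4$ minor, even after an edge $st$ is added. Gluing two graphs without a $K_4$ minor at a vertex or along a common edge creates no $K_4$ minor.
- **(F2)** A simple graph with at least four vertices and no $K_4$ minor has two non-adjacent vertices of degree at most two.
- **(F3)** A graph with no subdivision of $K_4$ or $K_{2,3}$ is outerplanar.

We simplify networks by two reductions. The second uses the splitting of commodities found in [6, Lemma 4.2] and [9].

*Parallel reduction.* Replace parallel arcs $a,a'$ by one arc $c$ with $x(c)=x(a)+x(a')$.

*Series reduction.* Suppose that $a=(u,v)$ and $a'=(v,w)$ are the only arcs at $v$. Let $h^-$ and $h^+$ be the total demands ending and starting at $v$. Record the conditions $x(a)\ge h^-$ and $x(a')\ge h^+$. Replace $v,a,a'$ by an arc $c=(u,w)$ with

$$x(c)=\min\{x(a)-h^-,\ x(a')-h^+\}.$$

Move the destinations at $v$ to $u$ and the origins at $v$ to $w$. Drop commodities whose ends now coincide.

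**Lemma 4.1.** *After any sequence of reductions, $x\ge0$ is routable if and only if the recorded conditions hold and the reduced vector is routable. For integer $x$, the same holds for integral routability. Each recorded condition, and each inequality $x(S')\ge\beta'$ on the reduced network, is equivalent to finitely many inequalities $x(S)\ge\beta$ on the original network.*

**Proof.** The first two claims are clear for a parallel reduction. In a series reduction, passengers ending at $v$ must use $a$, passengers starting at $v$ must use $a'$, and all others use both arcs or neither.

By induction, the capacity of each arc $c$ is a minimum of finitely many expressions $x(S)-\beta$, where $S$ consists of original arcs that were merged into $c$. These expressions are determined by the network and the demands. Different arcs of a reduced network come from disjoint sets of original arcs. A sum of their capacities is therefore again such a minimum. □

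A violated inequality is traced back to the original network by following the terms that attain the minima.

A *ladder* is a network consisting of two internally disjoint directed $s$–$t$ paths, the upper and lower *rails*, together with *rungs*. Each rung joins inner vertices of different rails, in either direction. The rungs are drawn between the rails without crossings.

**Lemma 4.2.** *Let $N$ be a network with at least two arcs, no $K_4$ minor and no cut vertex, to which no reduction applies. Then $N$ is a ladder.*

**Proof.** The graph is simple and 2-connected, and its inner vertices have degree at least three.

Suppose it contains a subdivision of $K_{2,3}$, with vertices $u,v$ of degree three. The interiors of its three $u$–$v$ paths lie in different components of $N-\{u,v\}$, since a shortest connection between two of them would give a subdivision of $K_4$. One of these components, say $C$, contains neither $s$ nor $t$. The graph on $C\cup\{u,v\}$, with the edge $uv$ added if absent, is a minor of $N$. By (F2), or trivially if $|C|=1$, some vertex of $C$ has degree at most two. This is a contradiction.

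By (F3), $N$ is outerplanar, so it consists of a Hamiltonian cycle and non-crossing chords. Each side of a chord contains a vertex of degree two in its interior: take a chord that spans a minimal part of that side. Hence every chord has $s$ strictly on one side and $t$ strictly on the other.

It remains to show that both halves of the cycle are directed from $s$ to $t$. Suppose that $u$ immediately precedes $v$ on one half, but the arc is $(v,u)$. Then $u\ne s$ and $v\ne t$. The vertices $s,u,v,t$ lie in this order on the outer face, so a directed $s$–$v$ path meets a directed $u$–$t$ path. Together with $(v,u)$, this gives a directed cycle, a contradiction. □

Let $b(v)$ be the demand starting at $v$ minus the demand ending at $v$. An arc vector $\varphi$ is *balanced* if its outflow minus its inflow equals $b(v)$ at every vertex $v$. For a vertex set $X$, let $\delta(X)$ be the set of arcs with exactly one end in $X$. Let $h(X)$ be the total demand with exactly one end in $X$.

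We use the theorem of Okamura and Seymour [13]. Suppose that all terminals of an undirected plane graph lie on the outer face, and that no cut separates more demand than its capacity. Then a feasible multiflow exists. It can be chosen integer if the data are integer and the capacities and demands incident with each vertex have an even sum. In a connected graph, only cuts with two connected sides need to be checked [16, Chapter 70].

The next lemma combines this theorem with the known equivalence of directed and undirected routing in balanced acyclic instances (see [17], and compare [11]).

**Lemma 4.3.** *Let $\varphi\ge0$ be a balanced vector on a ladder, and suppose that*

$$\varphi(\delta(X))\ge h(X)\quad\text{for every interval }X\text{ of the outer cycle}. \tag{2}$$

*Then $\varphi$ is routable. If $\varphi$ is integer, it is integrally routable.*

**Proof.** If both sides of a cut are connected, they are intervals of the outer cycle. For integer $\varphi$, balance gives the parity condition. So there is an undirected multiflow within the capacities $\varphi$, and it can be chosen integer when $\varphi$ is.

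Number the vertices by a topological order $\pi$, and give arc $(u,v)$ the length $\pi(v)-\pi(u)>0$. Let $s^k$ and $t^k$ be the origin and destination of commodity $k$. By balance,

$$\sum_{(u,v)}\varphi(u,v)\big(\pi(v)-\pi(u)\big)=\sum_kH^k\big(\pi(t^k)-\pi(s^k)\big).$$

The left side bounds the total length of the multiflow. An undirected $s^k$–$t^k$ path has length at least $\pi(t^k)-\pi(s^k)$, with equality only if it is directed. Hence all paths used are directed. □

The load vector of any routing is balanced and satisfies (2). We must therefore decide whether a balanced $\varphi$ with $0\le\varphi\le x$ satisfies (2). Planar flows are commonly represented by one potential per face [7]. We use two per face, one for each direction of the rungs. This turns (2) into difference constraints as well.

**Lemma 4.4 (Ladder Potentials).** *For a ladder with $n$ arcs, routability of $x\ge0$ is equivalent to the solvability of $O(n^2)$ constraints in $O(n)$ variables. Each constraint has the form $p-q\le\gamma$ or $p-q\le x(a)+\gamma$, with variables $p,q$ and an integer constant $\gamma$. Each $x(a)$ occurs in exactly one constraint. An integer solution yields an integer routing.*

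**Proof.** Number the rungs $\rho_1,\dots,\rho_m$ and the bounded faces $F_0,\dots,F_m$ from $s$ to $t$, so that $\rho_i$ separates $F_{i-1}$ from $F_i$. For a rail arc $a$, let $\sigma(a)$ be the sum of $b(v)$ over the inner vertices that precede $a$ on its rail, plus $b(s)$ if $a$ is on the lower rail.

Introduce variables $U_i,D_i$ for $0\le i\le m$. Require $D_i=D_{i-1}$ if $\rho_i$ points up, and $U_i=U_{i-1}$ if it points down. Put

$$\varphi(a)=\begin{cases}U_i-D_i+\sigma(a)&\text{if }a\text{ is an upper rail arc on }F_i,\\ D_i-U_i+\sigma(a)&\text{if }a\text{ is a lower rail arc on }F_i,\\ U_i-U_{i-1}&\text{if }a=\rho_i\text{ points up},\\ D_i-D_{i-1}&\text{if }a=\rho_i\text{ points down}.\end{cases} \tag{3}$$

Substitution shows that $\varphi$ is balanced at $s$ and at the inner vertices, and hence also at $t$. Conversely, every balanced vector has this form. Take for $D_i$ the flow on the downward rungs among $\rho_1,\dots,\rho_i$. Take for $U_i$ the flow on the upward ones plus the flow on the first upper arc.

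By (3), the bounds $0\le\varphi(a)\le x(a)$ have the required form. A non-empty proper interval $X$ is delimited by two rail arcs, say $a$ on $F_i$ and $a'$ on $F_j$ with $i\le j$. Then $\delta(X)=\{a,a',\rho_{i+1},\dots,\rho_j\}$. These rungs carry $U_j+D_j-U_i-D_i$ in total. Therefore

$$\varphi(\delta(X))=2(p-q)+\sigma(a)+\sigma(a'),$$

where $p=U_j$ if $a'$ is upper and $p=D_j$ otherwise, and $q=D_i$ if $a$ is upper and $q=U_i$ otherwise. So (2) becomes

$$q-p\le\tfrac12\big(\sigma(a)+\sigma(a')-h(X)\big). \tag{4}$$

To see that the right side is an integer, set all variables to zero in (3). This gives an integer balanced vector, possibly with negative entries. Its value on $\delta(X)$ is $\sigma(a)+\sigma(a')$. By balance, this value has the parity of $\sum_{v\in X}b(v)$, which is the parity of $h(X)$.

The claims now follow from Lemma 4.3. □

These lemmas give the following theorem.

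**Theorem 4.5.** *Consider a network with $n$ arcs and no $K_4$ minor, with arbitrary commodities. Then (1) is exact. After polynomial preprocessing independent of $x$, it can be separated in $O(n^3)$ arithmetic operations. The routable vectors have an extended formulation with $O(n)$ variables and $O(n^2)$ constraints.*

**Proof.** First consider a ladder. Represent each constraint of Lemma 4.4 by an arc from $q$ to $p$ whose length is its right side. The system is solvable if and only if no simple directed cycle has negative length. For integer $x$, shortest path distances then give an integer solution. Each $x(a)$ occurs on only one arc, so the condition for a simple cycle has the form $x(S)\ge\beta$. These conditions form an exact system, and the Bellman–Ford algorithm separates it in $O(n^3)$ operations.

In a general network, apply reductions as long as possible. This creates no $K_4$ minor. If $v$ is a cut vertex, each component left by deleting $v$ contains $s$ or $t$, because every vertex lies on a directed $s$–$t$ path. Thus the network is a series composition at $v$, and we split it and its commodities there. By Lemma 4.2, the resulting independent parts are single arcs and ladders. Lemmas 4.1 and 3.1 give exactness and separation.

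For the extended formulation, introduce a non-negative variable for each arc created by a reduction. Bound it from above by the sum, or by both terms of the minimum, that define its capacity. Add the demand bound for each remaining single arc and the system of Lemma 4.4 for each ladder. This is correct because increasing capacities preserves routability. □

Once sufficiency of (1) is known, the integrality in Theorem 4.5 also follows from [3, Theorem 5].

### 4.2. Corridors

A sequence $A_1,\dots,A_r$ of non-empty subsets of $T$ defines a *corridor network on $T$*. Its vertices are $s,v_1,\dots,v_r,t$, in this order, with classes $T,A_1,\dots,A_r,T$. For each type, arcs join the consecutive vertices at which it halts.

**Lemma 4.6.** *If the sets $A_i$ form a laminar family, the corridor network is series-parallel.*

**Proof.** Use induction on $r+|T|$. If some $A_i=T$, the network is a series composition at $v_i$. If there is no such $i$ and $|T|=1$, it is a single arc. Otherwise, the maximal sets $A_i$ and the singletons of the uncovered types partition $T$ into at least two parts. The network is the parallel composition of the corridor networks on these parts. □

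**Lemma 4.7.** *If the sets $A_i$ form a cross-free family, the corridor network has no $K_4$ minor.*

**Proof.** We may assume $|T|\ge2$. Let $X$ be a non-empty proper subset of $T$ that crosses no $A_i$, such as a singleton, and put $Y=T\setminus X$. Replace $s$ by two initial stations $p$ and $q$ of classes $X$ and $Y$, joined by an extra edge. Call this graph $\Gamma(X;A_1,\dots,A_r)$. Contracting $pq$ gives the corridor network. We show by induction on $r$, for all such $X$, that $\Gamma$ has no $K_4$ minor.

Let $v$ be the first station whose class $A$ meets both $X$ and $Y$; possibly $v=t$. Since $A$ does not cross $X$, it contains $X$ or $Y$. By symmetry, assume $X\subseteq A$, and put $Z=T\setminus A\subseteq Y$.

Each class before $v$ lies in $X$ or in $Y$. Non-crossing subsets of a proper subset of $T$ are nested or disjoint, so these classes form a laminar family.

Suppose first that $Z=\emptyset$. By Lemma 4.6, the part of $\Gamma$ up to $v$ consists of the edge $pq$, a series-parallel network from $p$ to $v$, and one from $q$ to $v$. It has no $K_4$ minor, by (F1). If $v\ne t$, the remainder is attached only at $v$, and is a contraction of a graph $\Gamma$ with a shorter sequence. Induction and (F1) finish this case.

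Now let $Z\ne\emptyset$, and let $q'$ be the last station before $v$ whose class contains $Z$. It exists because $q$ qualifies. No class crosses $Z$. Hence each class strictly between $q'$ and $v$ is contained in $Z$ or disjoint from $Z$. Move the stations of the first kind to just after $v$, keeping their order. They pass only stations with which they share no type, so the graph does not change.

At the position just after $v$, all arcs of types in $A$ now come from $v$, and all arcs of types in $Z$ come from $q'$. Divide $\Gamma$ into two graphs. The first consists of $pq$ and the arcs ending at or before $v$, and the second consists of the remaining arcs. They share only the vertices $v$ and $q'$. Add the edge $vq'$ to both.

Up to parallel edges, the first graph is the part up to $v$ that would arise if $v$ had class $T$. It has no $K_4$ minor, as shown above. The second is a graph $\Gamma(A;\dots)$ with a shorter sequence, so it has none either. Apply (F1). □

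### 4.3. Track graphs with junctions

Assume (H1) and (H2). By (H1), $\mathcal J$ is a chain. Let $J$ be its smallest member. A class that is not contained in $J$ is comparable with every class. Such classes therefore contain $J$ and form a chain.

Attach a new hub to each station of degree one, without changing any route. Call a station *major* if its class contains $J$. All junctions are major. Cutting $G$ at the major stations thus leaves paths, which we call *sections*. The two ends of a section are regarded as distinct, even if they are copies of one station.

Orient each section $\omega$ arbitrarily. The types in $J$ define a corridor network $N_\omega$ on $J$. Arcs of $N_\omega$ that lie on no route receive capacity zero. These networks have $O(n)$ arcs in total.

If $J=T$, every itinerary stops at all major stations on its route, and the instance splits into the networks $N_\omega$. For the rest of this construction, let $J\ne T$. The classes inside $J$ are then laminar by (H2), so each $N_\omega$ is series-parallel.

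Parts of a route before its first or after its last major station must be travelled within a single network $N_\omega$. The same holds for a route without major stations. Treat these parts as commodities of $N_\omega$, and reduce $N_\omega$ to one arc. Each such commodity has an inner end, so it disappears during the reduction. Let $x(\omega)$ be the capacity of the final arc. The reductions do not depend on the end-to-end demand. By Lemma 4.1, $N_\omega$ can carry $z\ge0$ additional end-to-end passengers exactly when the recorded conditions hold and $z\le x(\omega)$. This can be done integrally if $x$ and $z$ are integer.

Number the types outside $J$ as levels $1,2,\dots$, so that each halts at all stops of the next. They halt only at major stations. An *item* is a section, which has level 0, or a leg of one of these types. An item of positive level is a concatenation of items of the preceding level. These are its *children*, and it is a *parent* of each of them.

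An item contained in a route has at most one parent contained in that route. Let $\tilde H(f)$ be the total demand of the routes that contain item $f$ but no parent of $f$. We can now apply the argument of [6, Sections 4.2 and 4.3], with sections in place of track edges. Consider

$$x(f)\ge\tilde H(f)+\sum_{g\text{ parent of }f}y_g-y_f,\qquad y_f\ge0\qquad\text{for all items }f, \tag{5}$$

where $y_\omega=0$ for every section $\omega$.

**Lemma 4.8.** *Let $J\ne T$. A vector $x\ge0$ is routable if and only if the recorded conditions hold and (5) is solvable. Eliminating $y$ gives an exact system.*

**Proof.** Given a routing, let $y_f$ be the amount of passengers whose route contains $f$ and who travel over it at a lower level. The right side of the first inequality in (5) is then the amount that uses $f$ from end to end. So the conditions are necessary.

Conversely, for items of positive level define, from the highest level downwards,

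$$y_f^*=\max\Big\{0,\ \tilde H(f)-x(f)+\sum_{g\text{ parent of }f}y_g^*\Big\}. \tag{6}$$

Every solution of (5) satisfies $y\ge y^*$. So (5) is solvable if and only if $y^*$ satisfies the inequalities of the sections. In that case, route from the top down. Of the $\tilde H(f)+\sum_gy^*_g$ passengers who are offered $f$, pass $y_f^*$ on to the sequence of its children, and put the rest on $f$. This respects the capacities, and it is integral when $x$ is.

Every leg that contains a section $\omega$ has exactly one child containing $\omega$. So the items containing $\omega$ form a tree rooted at $\omega$. By induction in (6), $y_g^*$ is the maximum of $\tilde H(Q)-x(Q)$ over the empty set and the subtrees $Q$ rooted at $g$. The inequality for $\omega$ thus says that $x(Q)\ge\tilde H(Q)$ for every subtree $Q$ rooted at $\omega$.

Finally, $x(\omega)$ is a minimum of expressions $x(S)-\beta$ in legs of types in $J$, while the other items of $Q$ have types outside $J$. Substitution therefore gives inequalities with 0/1 coefficients. □

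**Theorem 4.9.** *Let $(\mathcal S,\mathcal J)$ satisfy (H1) and (H2). Then the following hold for all its instances.*

*(a) A vector $x\ge0$ is routable if and only if it satisfies the GCS constraints (1). Every routable integer vector is integrally routable. Thus MCF is equivalent to the formulation that uses only $x$ and (1).*

*(b) After polynomial preprocessing independent of $x$, the constraints (1) can be separated in $O(n^3)$ arithmetic operations.*

*(c) The constraints (1) can be replaced by $O(n^2)$ constraints with $O(n)$ additional continuous variables.*

**Proof.** If $J=T$, apply Lemma 4.7 and Theorem 4.5 to each section. If $J\ne T$, apply Lemma 4.8. In that case the recursion (6) and the reductions find a violated inequality in $O(n^2)$ operations. System (5), together with the variables for the reductions, gives (c). In both cases Lemma 3.1 transfers the conclusions to (1). □

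For a chain $\mathcal S$, we recover the equivalence and separation theorems of [6].

## 5. Limits of the formulations

In the constructions below, a leg is *closed* if its capacity is zero, and *open* if its capacity is the total demand. Legs of types that are not mentioned are closed. We write $\mathbf 1_e$ for the unit vector of leg $e$.

### 5.1. Large coefficients

Let $m\ge2$. An *$m$-trade* consists of an integer vector $x\ge0$ and legs $e,g$ such that $x$ is not integrally routable, while $x+\mathbf 1_e$ and $x+\mathbf 1_g-(m-1)\mathbf 1_e$ are.

**Observation 5.1.** *In an $m$-trade, suppose that $x$ violates an inequality $\ell x'\ge\beta$ that holds for all integrally routable integer vectors $x'$. Then $\ell_g>(m-1)\ell_e>0$.*

Indeed, both modified vectors must have a larger left side than $x$.

Suppose that classes $A,B$ overlap, and name types $0\in A\cap B$, $1\in A\setminus B$ and $2\in B\setminus A$. A *zigzag* is a sequence of stations with classes $BBAA\,BBAA\cdots$. Its consecutive pairs of equal stations are called *gates* $1,2,\dots$.

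The capacity of a gate is put on its internal leg of type 2 (odd gates) or type 1 (even gates). Its internal leg of type 0 is closed. The legs of type 0 from gate $i$ to gate $i+1$, and of type 1 or 2 from gate $i$ to gate $i+2$, are open. A passenger therefore advances by one or two gates at a time, and uses one unit of capacity at every gate visited.

**Lemma 5.2.** *If (H2) fails, then for every $m\ge2$ there is an $m$-trade on a corridor with $4m+2$ stations and two commodities.*

**Proof.** Let $A,B$ cross, and name a type $3\notin A\cup B$. Put a zigzag with $2m$ gates between hubs $s$ and $t$. Open the legs of types 0, 1 and 2 at the hubs. Close the leg $g$ of type 3 from $s$ to $t$. Give each gate capacity $m$, except gate 2, whose leg $e$ has capacity $2m-1$. This defines $x$.

Commodity 1 travels from $s$ to $t$. Commodity 2 travels from the first to the last station of the zigzag. Both have demand $m$.

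Passengers of commodity 1 visit at least $m$ gates. Those of commodity 2 visit gates 1 and $2m$, and hence at least $m+1$ gates. They need $2m^2+m$ units in total, but only $2m^2+m-1$ are available. So $x$ is not routable.

For $x+\mathbf 1_e$, send commodity 1 through gates $2,3,5,\dots,2m-1$ and commodity 2 through gates $1,2,4,\dots,2m$.

For $x+\mathbf 1_g-(m-1)\mathbf 1_e$, send one passenger of commodity 1 over $g$. For $1\le j<m$, the $j$th remaining passenger uses the even gates up to $2j$ and the odd gates thereafter. For $1\le j\le m$, the $j$th passenger of commodity 2 uses the odd gates up to $2j-1$ and the even gates thereafter. Gate $2i$ has load $(m-i)+i=m$, and gate $2i-1$ has load $(i-1)+(m-i+1)=m$. □

**Example 5.3.** The multiplicities $d_k(S)$ in (1) are needed as soon as two classes overlap, even with three types. Take the instance above without type 3, and suppose that $x$ violates a blocking condition

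$$x(S)\ge\sum_{k:\,d_k(S)\ge1}H^k=:\beta.$$

Since $x+\mathbf 1_e$ is routable, $e\in S$. After lowering $H^1$ by one, $x-(m-1)\mathbf 1_e$ is routable, so $x(S)-(m-1)\ge\beta-1$. This contradicts the violation. Thus $x$ satisfies all blocking conditions of [9], although it is not routable.

**Lemma 5.4.** *If (H1) fails, then for every $m\ge2$ there is an $m$-trade on an instance with $O(m)$ stations. Moreover, deciding integral routability is strongly NP-hard.*

**Proof.** There are incomparable $A,B\in\mathcal S$ and a class $J\in\mathcal J$ with $A\not\subseteq J$. If $J\not\subseteq A$, replace $B$ by $J$. In either case, types $1\in A\setminus B$ and $2\in B\setminus A$ do not both belong to $J$.

Take commodities of demand one, non-empty subsets $I_1,\dots,I_r$ that cover them, and integers $\alpha_i,\beta_i\ge0$. For each $i$, create a path with classes $J,A,A,B,B,J$. Give capacity $\alpha_i$ to the leg of type 1 between its second and third stations. Give capacity $\beta_i$ to the leg of type 2 between its fourth and fifth stations.

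Commodity $k$ starts at a hub of its own, traverses the paths with $k\in I_i$ in increasing order of $i$, and ends at another hub of its own. Add the connecting tracks that this requires, and open all other legs of types 1 and 2. All junctions have class $J$.

No inner station of a route is served by both types, so each passenger uses one type throughout. Let $z_k\in\{0,1\}$ indicate type 1. The integer routings are the solutions of

$$z(I_i)\le\alpha_i,\qquad |I_i|-z(I_i)\le\beta_i\qquad(1\le i\le r).$$

With $\alpha_i=1$ and $\beta_i=|I_i|-1$, this is the NP-complete exact cover problem [5].

For the trade, use commodities $0,\dots,m$. Impose $z_0+z_k\ge1$ for $1\le k\le m$. Impose $z_1+\dots+z_m\le m-1$ by a leg $e$, and $z_0\le0$ by a leg $g$. Choose the other bounds to be redundant. This system is infeasible. One more unit on $e$ allows $z=(0,1,\dots,1)$. One more unit on $g$ allows $z=(1,0,\dots,0)$, which needs no capacity on $e$. □

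Theorem 4.9, Observation 5.1 and Lemmas 5.2 and 5.4 give the characterisation.

**Theorem 5.5.** *For a halting scheme, the following are equivalent.*

*(i) Conditions (H1) and (H2) hold.*

*(ii) In every instance, the integrally routable integer vectors are the non-negative integer solutions of (1).*

*(iii) There is a constant $M$ such that, in every instance, these vectors are the non-negative integer solutions of some system of linear inequalities in $x$, with arbitrary right sides and with integer coefficients of absolute value at most $M$.*

### 5.2. The complexity of integer routing

Even when large coefficients are needed, it may be possible to test a given capacity vector efficiently.

**Lemma 5.6.** *Under (H1) and (H3), integral routability of an integer vector can be decided in polynomial time.*

**Proof.** Attach a new hub to each station of degree one. If no two classes in use overlap, Theorem 4.9 applies. Otherwise, choose overlapping classes $A,B$ in use for which $W=A\cup B$ is minimal. By (H1), the class of every junction contains $W$. By (H3), every class contains $W$, is contained in $W$, or is disjoint from it.

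Cut $G$ at the stations whose class contains $W$. On each resulting path, the types in $W$ form a corridor network on $W$. Its inner vertices are the stations whose class is a proper subset of $W$. By minimality, these classes are cross-free with respect to the ground set $W$. So Lemma 4.7 and Theorem 4.5 apply to this network.

A passenger can enter or leave the network only at its ends, or at his own origin or destination. Split off the parts of commodities that have an end at an inner vertex. If these parts cannot be routed, reject. Otherwise, use binary search to find the largest integer $z\le\sum_kH^k$ such that $z$ additional end-to-end passengers can be routed with them. By Theorem 4.5, every integer number up to $z$ can then be carried integrally.

Suppress the inner vertices in $G$, deleting any loop that arises. Give capacity $z$ to one of the resulting end-to-end legs with a type in $W$, and close the others. Doing this on every path preserves integral routability and decreases the number of stations. Repeat until no overlap remains. □

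**Lemma 5.7.** *If (H3) fails, deciding integral routability is strongly NP-hard, even on a corridor.*

**Proof.** Let $A,B$ overlap, and let $C$ overlap $A\cup B$. Name a type $3\in C\setminus(A\cup B)$. The set $C$ contains some but not all of $A\cup B$. We can therefore choose types $0\in A\cap B$, $1\in A\setminus B$ and $2\in B\setminus A$ so that one of them, $p$, is in $C$ and another, $q$, is not. After exchanging $A$ and $B$ if necessary, $(p,q)$ is $(1,2)$, $(0,2)$ or $(1,0)$.

*Lanes.* We build a corridor from a hub $s$ to a hub $t$. It has an *upper lane* of type 3, a *middle lane* of type 1 and a *lower lane* of type 2. Lane legs are open and legs of type 0 are closed, unless stated otherwise. The leg of type 0 between consecutive stations $AB$ can be used as a link from the middle to the lower lane. Similarly, $BA$ provides a link in the other direction.

A *meeting point* joins the upper and middle lanes while the lower lane passes by. It is built as follows.

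- If $(p,q)=(1,2)$, use one station of class $C$.
- If $(p,q)=(0,2)$, use $ACA$. Between the two stations $A$, open type 0 and close type 1.
- If $(p,q)=(1,0)$, use $BCB$. Between the two stations $B$, open type 0 and close type 2.

*Construction.* We reduce from the NP-complete problem of covering $\nu$ elements by at most $\kappa$ of given three-element sets $Q_1,\dots,Q_r$ [5]. Let element $i$ lie in $n_i\ge1$ sets. The corridor is a sequence of blocks. The middle lane is closed between blocks and at the hubs.

An *entry block with bound $\gamma$* consists of an origin of class $A$, a station $B$, and a meeting point. The link from the origin to the lower lane is open. The middle leg leaving the origin has capacity $\gamma$. Thus at most $\gamma$ passengers starting here reach the upper lane, and the others join the lower lane. Passengers from earlier blocks leave on the lane on which they arrived.

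Place the following blocks in order.

1. For each element $i$, place an entry block with origin $o_i$ and bound $n_i-1$.
2. For each $j=1,\dots,r$, place a *test block* and then an entry block with origin $o'_j$ and bound 1. The test block is a meeting point followed by a zigzag with six gates. Its odd gates have capacity $\nu$, its even gates have capacity 3, and its last station is $w_j$.
3. Place a final block consisting of a meeting point, a station $B$, and a station $w$ of class $A$. The link from this station $B$ to $w$ has capacity $\kappa$.

There is one passenger from $o_i$ to $w_j$ whenever $i\in Q_j$. One passenger, *selector $j$*, travels from $o'_j$ to $w$. There are also $2r+\nu$ *spare* passengers from $s$ to $t$.

Let $N_j$ be the number of passengers who continue beyond the entry block of $o'_j$. Give capacity $N_j-\nu$ to the upper leg leaving that block. This forces at least $\nu$ passengers onto the lower lane there. All numbers are polynomially bounded.

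*A routing gives a cover.* In no block can a passenger get from the lower lane to the upper lane. So a passenger who is on the lower lane between two blocks is on it between all later blocks of his route.

Consider test block $j$. Suppose that $\mu$ of the three passengers bound for $w_j$ arrive on the lower lane, and that $\lambda$ passengers leave on the lower lane. Each of the latter starts at gate 1 or 2 and finishes at gate 5, and so visits at least three gates. Each passenger bound for $w_j$ finishes at gate 6. He visits at least three gates, and at least four if he arrives on the lower lane. Hence

$$3\lambda+9+\mu\le3\nu+9.$$

If $\mu\ge1$, then $\lambda\le\nu-1$, and selector $j$ must join the lower lane.

For each element $i$, some passenger from $o_i$ joins the lower lane. The sets whose selectors use the lower lane therefore cover all elements. These selectors all need the final link, so there are at most $\kappa$ of them.

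*A cover gives a routing.* Assign each element to a set of the cover that contains it. Send the corresponding passenger to the lower lane. Send all other element passengers and all spare passengers to the upper lane. We maintain exactly $\nu$ passengers on the lower lane at the start of each test block.

Let $\mu\le3$ elements be assigned to $Q_j$. The $3-\mu$ upper passengers bound for $w_j$ use gates $2,4,6$. Lower passengers with other destinations use gates $1,3,5$. If $\mu=0$, send selector $j$ to the upper lane.

If $\mu\ge1$, the $l$th lower passenger bound for $w_j$ uses the odd gates up to $2l-1$ and the even gates thereafter. In addition, take $\mu-1$ spare passengers from the upper lane. The $l$th of them uses the even gates up to $2l$ and the odd gates thereafter. For $i=1,2,3$, the loads of gates $2i-1$ and $2i$ are

$$\nu-\min\{i-1,\mu\}+\min\{i-1,\mu-1\}\le\nu$$

and

$$(3-\mu)+\min\{i,\mu\}+\max\{\mu-i,0\}=3.$$

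This leaves $\nu-1$ passengers on the lower lane, and selector $j$ joins them.

At most $2r$ spare passengers are moved, and at most $\kappa$ selectors use the final link. The other selectors reach $w$ through the last meeting point. All capacities are respected. □

Integer leg flows for the individual commodities certify integral routability, so the problem is in NP. Lemmas 5.4, 5.6 and 5.7 now give the following.

**Theorem 5.8.** *For every fixed halting scheme, deciding whether a given integer capacity vector is integrally routable is polynomially solvable if (H1) and (H3) hold. Otherwise it is strongly NP-complete.*

**Corollary 5.9.** *On a corridor with at most three train types, the conclusions of Theorem 4.9 hold for arbitrary halting patterns. With four types, deciding integral routability on a corridor is strongly NP-complete.*

**Proof.** Apply Theorem 4.9 and Lemma 5.7 to the schemes in Example 2.1. □

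## 6. Summary and conclusions

For prescribed passenger routes, the flow variables of the multi-type line planning model can be replaced by constraints with 0/1 coefficients in all instances of a halting scheme exactly when (H1) and (H2) hold. For these schemes, integrality, polynomial separation and a compact formulation all extend from the nested case of [6]. For every other scheme, no bound on the coefficients suffices. Testing given capacities remains polynomial under (H1) and (H3), and is NP-complete otherwise.

The negative results concern the worst case within a scheme, so individual instances may behave better. We have not studied the formulations computationally. A natural next step is to compare the compact formulation with the separation of GCS constraints in a branch-and-cut algorithm for skip-stop line planning.
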